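# A Short Convergence Proof for Stochastic Model-Based Minimization of Paraconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huynh and Huynh recently proved that stochastic model-based methods find near-stationary points of paraconvex problems. We give a short proof of their theorem, under weaker conditions on the parameters and with a constant no larger than theirs. The idea is to pad the distance $d$ from an iterate to its proximal point, replacing it by $\sqrt{d^2+\epsilon^2}$. One tangent inequality then turns the usual squared-distance estimate into descent of the generalized Moreau envelope. The same idea gives a faster rate and removes a restriction on the Hölder exponent of the models. We also give short proofs of their two theorems on subgradient methods.

**Keywords.** Paraconvexity · Stochastic model-based methods · Generalized Moreau envelope

## 1 Introduction

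Many learning problems take the form

$$\min_{x\in\mathbb R^n}F(x):=f(x)+\varphi(x),\tag{SO}$$

where $\varphi$ is a known regularizer and the loss $f$ can only be sampled. A model-based method draws a random approximation of $f$ around the current point and takes a proximal step on it. For weakly convex problems, Davis and Drusvyatskiy [2] showed that such a step decreases the Moreau envelope of $F$ in expectation, up to a small error.

Huynh and Huynh [4] extended this theory to paraconvex problems, where the defect of convexity has order $\|x-y\|^p$ with $p\in(1,2]$. Their envelope uses the kernel $h(s)=s^p/p+s^2/2$. The algorithm controls the *squared* distance to a proximal point, so that control has to be transferred to $h$. The transfer is delicate at a small distance $d$, because the slope $h'(d)/(2d)$ of $h$ with respect to $d^2$ is unbounded. In [4] it takes a second recursion for the $p$-th power, with two cases and a separate account of each error term.

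We take the tangent at $\sqrt{d^2+\epsilon^2}$ instead. When $\epsilon$ is the natural length of one step, this padding absorbs all the errors at once, at the price $h(\epsilon)$.

**Contributions and organization of the paper.** Section 2 introduces the stationarity measure and proves the padding inequality. Sections 3 and 4 recover the subgradient results [4, Theorems 3.4 and 4.3]. Section 5 proves the main result, the model-based theorem [4, Theorem 5.2], and can be read directly after Section 2.

The proof of the main result consists of Lemmas 2.1, 2.2 and 5.2 and a choice of $\epsilon$. It needs no $p$-th power recursion, no distinction between small and large distances, and no structure theory of paraconvex functions. Section 5.2 then improves the rate for Lipschitz models and $p<2$ from $T^{-(p-1)/p}$ to $T^{-2(p-1)/(3p-2)}$.

**Related works.** The setting, the algorithms and the three theorems being reproved are due to [4], and we know of no other proof of them. Lemma 5.2 is the three-point argument of [2], as adapted in [4]. The two concavity inequalities in Section 2.3 are also used in [4]; what changes is the point at which they are applied.

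Tangent majorization of a smoothed power is familiar from iteratively reweighted least squares [1]. Trading a Hölder term for a quadratic plus a constant goes back to Nesterov's universal methods [5]. Lemma 2.1 is a special case of results of Ngai and Penot [6].

Sections 3 and 4 follow the routes of [2, 4]. We shorten them with the Hölder smoothness of $\|\cdot\|^p$ [8], which Fatkhullin, Hübler and Lan [3] used to analyze stochastic gradient descent under heavy tails.

## 2 Preliminaries

Throughout, $p\in(1,2]$. The functions $f,\varphi,F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous (l.s.c.), and $\inf F>-\infty$. We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials [7]. The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$. As in [4], the oracles are measurable and the iterates are taken to be well-defined random vectors, starting from $x_0\in\operatorname{dom}F$.

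### 2.1 Paraconvex functions

Following Rolewicz [9], $f$ is called *$(\rho,p)$-paraconvex* if

$$f(x+t(y-x))\le(1-t)f(x)+tf(y)+\tfrac\rho p\,t(1-t)\|y-x\|^p\qquad(x,y\in\mathbb R^n,\ t\in[0,1]).$$

Such a function satisfies

$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\rho p\|y-x\|^p\qquad(v\in\partial f(x)).\tag{1}$$

For $v\in\hat\partial f(x)$, subtract $f(x)$ in the definition, divide by $t$ and let $t\downarrow0$. Passing to limits covers all of $\partial f(x)$.

### 2.2 Generalized Moreau envelope and stationarity measure

The kernel is $h(s)=s^p/p$ in Sections 3 and 4, and $h(s)=s^p/p+s^2/2$ in Section 5. In both cases $j:=h(\|\cdot\|)$ is $C^1$, with $\|\nabla j(a)\|=h'(\|a\|)$. For $\bar\rho>0$, put

$$M(x):=\min_y\{F(y)+\bar\rho\,j(x-y)\},\qquad G(x):=\operatorname{dist}(0,\partial M(x)),\qquad\Delta:=M(x_0)-\inf F.$$

By coercivity, the set $P(x)$ of minimizers is nonempty. In the notation of [4], $M=M_F^r$ with $r=1/\bar\rho$.

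**Lemma 2.1.** *For every $x$ there is $z\in P(x)$ with $G(x)=\bar\rho\,h'(\|x-z\|)$.*

*Proof.* Since $F$ is bounded below, $P$ is locally bounded. Thus $M$ is locally an infimum of equi-Lipschitz functions, so it is locally Lipschitz. Its limiting subdifferential is therefore nonempty and compact [7, Theorem 9.13].

Let $v\in\partial M(x)$ have least norm. Choose $x_k\to x$ and $v_k\in\hat\partial M(x_k)$ with $v_k\to v$, and take $z_k\in P(x_k)$. The smooth function $F(z_k)+\bar\rho j(\cdot-z_k)$ touches $M$ from above at $x_k$, which forces $v_k=\bar\rho\nabla j(x_k-z_k)$. A cluster point $z$ of $(z_k)$ lies in $P(x)$ because $F$ is l.s.c., and $v=\bar\rho\nabla j(x-z)$. ∎

In each analysis we fix $x\in\operatorname{dom}F$, write $x^+$ for the random next iterate, and drop the index $t$. Unless stated otherwise, $z$ is given by Lemma 2.1 and $d:=\|x-z\|$. Testing the minimum at $z$ gives

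$$M(x^+)\le M(x)+\bar\rho\,[\,h(\|x^+-z\|)-h(d)\,].\tag{2}$$

Suppose step $t$ satisfies $\mathbb E M(x^+)\le M(x)-a_tG(x)^2+c_t$ for every such $x$, with $a_t\ge0$. Since $M\ge\inf F$, conditioning and summing give

$$\mathbb E\sum_{t=0}^Ta_tG(x_t)^2\le\Delta+\sum_{t=0}^Tc_t.\tag{3}$$

No measurable choice of $z$ is needed. The function $G$ is l.s.c., hence measurable, because $\partial M$ has closed graph.

### 2.3 The padding inequality

The function $u\mapsto h(\sqrt u)$ is concave and increasing, and vanishes at $0$. Hence $h'(s)/s$ is nonincreasing, and for $a,c\ge0$ and $D>0$,

$$h(a)\le h(D)+\frac{h'(D)}{2D}(a^2-D^2),\tag{4}$$

$$h\big(\sqrt{a^2+c^2}\big)\le h(a)+h(c).\tag{5}$$

The same holds for any nonnegative combination of powers with exponents in $(0,2]$.

**Lemma 2.2 (Padding).** *Let $\theta\ge0$ and $q(s):=s^2-\theta s\,h'(s)$. Suppose that $R,d,e\ge0$, that $\epsilon>0$ satisfies $q(\epsilon)\ge0$, and that*

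$$R^2\le q(d)+q(\epsilon)+e^2.$$

*Then*

$$h(R)\le h(d)-\tfrac\theta2h'(d)^2+h(\epsilon)+h(e).$$

*Proof.* Let $D:=\sqrt{d^2+\epsilon^2}$. Since $q(s)/s^2$ is nondecreasing, $q(D)\ge0$ and $q(d)+q(\epsilon)\le q(D)$. By (5) and then (4),

$$h(R)\le h\big(\sqrt{q(D)}\big)+h(e)\le h(D)-\tfrac\theta2h'(D)^2+h(e).$$

Finally, $h(D)\le h(d)+h(\epsilon)$ and $h'(D)\ge h'(d)$. ∎

## 3 The stochastic subgradient method for unconstrained problems

**Assumption 3.1.** The function $F$ is finite and $(\rho,p)$-paraconvex. For all $x$, the oracle $g$ satisfies $\mathbb E g(x,\xi)\in\partial F(x)$ and $\mathbb E\|g(x,\xi)\|^p\le L^p$.

**Algorithm 1.** Given $\gamma_t>0$, iterate $x_{t+1}=x_t-\gamma_tg(x_t,\xi_t)$ for $t=0,\dots,T$. Return $x_{t^*}$, where $\mathbb P(t^*=t)\propto\gamma_t$.

We use the classical inequality

$$\|a+c\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,c\rangle+2\|c\|^p,\tag{6}$$

whose middle term is zero when $a=0$. To prove it, note that concavity, the parallelogram law and (5) give

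$$\|a+c\|^p+\|a-c\|^p\le2(\|a\|^2+\|c\|^2)^{p/2}\le2\|a\|^p+2\|c\|^p,$$

while convexity gives $\|a-c\|^p\ge\|a\|^p-p\|a\|^{p-2}\langle a,c\rangle$.

**Theorem 3.2.** *Under Assumption 3.1, if $r=1/\bar\rho<1/\rho$, then Algorithm 1 satisfies*

$$\mathbb E\sum_{t=0}^T\gamma_tG(x_t)^2\le\frac{p\Delta}{1-r\rho}+\frac{2L^p}{r(1-r\rho)}\sum_{t=0}^T\gamma_t^p.$$

*Proof.* Let $v=\mathbb E g(x,\xi)$. By (1) and $M(x)\le F(x)$, we have $\langle v,x-z\rangle\ge(\bar\rho-\rho)d^p/p$. Apply (6) with $a=x-z$ and $c=-\gamma g(x,\xi)$ to get

$$\mathbb E\|x^+-z\|^p\le d^p-(\bar\rho-\rho)\gamma d^{2p-2}+2\gamma^pL^p.$$

Since $G(x)=\bar\rho d^{p-1}$, the claim follows from (2) and (3). ∎

This is [4, Theorem 3.4], with $2$ in place of $2^{p-1}p+1$ and a range of $r$ that contains theirs.

## 4 The proximal stochastic subgradient method for composite problems

**Assumption 4.1.** The function $\varphi$ is convex, and $f$ is $(\rho,p)$-paraconvex and finite on an open set containing $\operatorname{dom}\varphi$. For $x\in\operatorname{dom}\varphi$, we have $v(x):=\mathbb E g(x,\xi)\in\partial f(x)$ and $\mathbb E\|g(x,\xi)\|^p\le L^p$.

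The statement in [4] prints $\partial F$ here, but its proof uses $\partial f$.

**Algorithm 2.** Run Algorithm 1 with the update $x_{t+1}=\operatorname{prox}_{\gamma_t\varphi}(x_t-\gamma_tg(x_t,\xi_t))$.

**Theorem 4.2.** *Let Assumption 4.1 hold with $p<2$, and let $r=1/\bar\rho<1/(2\rho)$. With $c_3:=(2^{p-1}+1-2\rho r)\,r^{-p/(2-p)}$, Algorithm 2 satisfies*

$$\mathbb E\sum_{t=0}^T\gamma_tG(x_t)^2\le\frac{p\Delta}{1-2\rho r}+\frac1{r(1-2\rho r)}\sum_{t=0}^T\Big(c_3\gamma_t^{\frac p{2-p}}+2^{p+1}L^p\gamma_t^p\Big).$$

*Proof.* Fix $\xi$, and put $g=g(x,\xi)$, $w=\bar\rho\nabla j(x-z)$ and $y_k=z+(x^+-z)/k\in\operatorname{dom}\varphi$. Compare $z$ with $y_k$ in the definition of $M(x)$. Using (1) at $y_k$ and the convexity of $\varphi$, we obtain

$$0\le\langle v(y_k)-w,x^+-z\rangle+\varphi(x^+)-\varphi(z)+o(1).$$

Let $u$ be a cluster point of $v(y_k)$, so that $\|u\|\le L$. The last display, and (1) applied at both $x$ and $y_k$, give

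$$\varphi(z)-\varphi(x^+)\le\langle u-w,x^+-z\rangle,\qquad\langle v(x)-u,x-z\rangle\ge-\tfrac{2\rho}pd^p.\tag{7}$$

Combine the first inequality with $x-\gamma g-x^+\in\gamma\partial\varphi(x^+)$. This yields $\|x^+-z\|^2\le\langle x-z-\gamma w-\gamma(g-u),\,x^+-z\rangle$, and hence

$$\|x^+-z\|\le\|(x-z-\gamma w)-\gamma(g-u)\|.\tag{8}$$

Put $d_0=(\gamma\bar\rho)^{1/(2-p)}$. We claim that

$$\mathbb E\|x^+-z\|^p\le d^p-(\bar\rho-2\rho)\gamma d^{2p-2}+c_3\gamma^{\frac p{2-p}}+2^{p+1}L^p\gamma^p.\tag{9}$$

If $d>d_0$, then $x-z-\gamma w=a(x-z)$ with $a=1-\gamma\bar\rho d^{p-2}\in(0,1)$. By (6), (7) and (8),

$$\|x^+-z\|^p\le ad^p+2\rho\gamma d^{2p-2}-p\gamma a^{p-1}d^{p-2}\langle x-z,g-v(x)\rangle+2\gamma^p(\|g\|+L)^p.$$

The inner product has mean zero and $\mathbb E(\|g\|+L)^p\le(2L)^p$, so (9) holds.

If $d\le d_0$, then $\|x-z-\gamma w\|=\gamma\bar\rho d^{p-1}-d\le d_0$. Thus (8) gives $\mathbb E\|x^+-z\|^p\le2^{p-1}(d_0^p+(2\gamma L)^p)$. Since $(\bar\rho-2\rho)\gamma d^{2p-2}\le(1-2\rho r)d_0^p$, (9) holds again. Now apply (2) and (3). ∎

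This is [4, Theorem 4.3], with the same $c_3$ and with $2^{p+1}$ in place of $2^p(1+2^{p-1}p)$. For $\gamma_t=(t+1)^{-1/p}$, dividing by $\sum_t\gamma_t$ in either theorem gives $\mathbb E G(x_{t^*})^2=O(T^{1/p-1}\ln T)$.

## 5 Stochastic model-based methods

From now on $h(s)=s^p/p+s^2/2$, and $\varphi$ need not be convex.

**Assumption 5.1.** The function $f$ is finite on an open set $U\supset\operatorname{dom}\varphi$. There are constants $\nu\in(0,1]$ and $\tau,\eta,L_1,L_2\ge0$, and models $f_x(y,\xi)$, such that for all $x,y\in U$:

1. $\mathbb E f_x(x,\xi)=f(x)$ and $\mathbb E f_x(y,\xi)\le f(y)+\frac\tau p\|x-y\|^p$.
2. Almost surely, $f_x(\cdot,\xi)+\varphi+\frac\eta2\|\cdot\|^2$ is convex.
3. Almost surely, $f_x(x,\xi)-f_x(y,\xi)\le\ell_\xi(\|x-y\|)$. Here $\ell_\xi(s)=\mathcal L_1(\xi)s+\mathcal L_2(\xi)s^\nu$, with $\mathcal L_1,\mathcal L_2\ge0$, $\mathbb E\mathcal L_1^2\le L_1^2$ and $\mathbb E\mathcal L_2^{1+\nu}\le L_2^{1+\nu}$.

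Fix $\bar\rho>\max\{\tau,\eta\}$, and set

$$\mu:=\bar\rho+\tau,\qquad\mathcal A:=\min\Big\{\bar\rho-\eta,\ \frac{2(\bar\rho-\tau)}p\Big\},\qquad\tilde\rho:=\begin{cases}\bar\rho,&p<2,\\ \bar\rho+\mu,&p=2.\end{cases}$$

**Algorithm 3.** Given $\beta_t>\tilde\rho$, iterate

$$x_{t+1}=\operatorname*{argmin}_y\Big\{f_{x_t}(y,\xi_t)+\varphi(y)+\frac{\beta_t}2\|y-x_t\|^2\Big\},\qquad t=0,\dots,T.$$

Return $x_{t^*}$, where $\mathbb P(t^*=t)\propto1/(\beta_t-\eta)$.

### 5.1 Convergence analysis

We collect the errors of a step of length $s$ in one function:

$$\omega(s):=\frac{2\mu}ps^p+4L_1s+4L_2s^\nu,\qquad b_t:=\sup_{s\ge0}\{\omega(s)-(\beta_t-\bar\rho)s^2\}.$$

Since $\beta_t>\tilde\rho$, we have $0\le b_t<\infty$.

**Lemma 5.2.** *For arbitrary $x,z\in\operatorname{dom}\varphi$, with $d=\|x-z\|$,*

$$(\beta-\eta)\,\mathbb E\|x^+-z\|^2\le\beta d^2+\frac{2\tau}pd^p+2\big(F(z)-M(x)\big)+b.$$

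*Proof.* Put $s=\|x^+-x\|$ and $\ell(s)=L_1s+L_2s^\nu$. The subproblem is $(\beta-\eta)$-strongly convex, so

$$(\beta-\eta)\|x^+-z\|^2\le\beta d^2-\beta s^2+2[f_x(z,\xi)+\varphi(z)]-2[f_x(x^+,\xi)+\varphi(x^+)].$$

Items 1 and 3 of Assumption 5.1, applied to the model centered at $y$, give $f(y)\le f(x)+\ell(\|x-y\|)+\frac\tau p\|x-y\|^p$ for all $y\in U$. Also $F(x^+)\ge M(x)-\bar\rho h(s)$ by the definition of $M$. Therefore

$$f_x(x^+,\xi)\ge f_x(x,\xi)-\ell_\xi(s),\qquad\varphi(x^+)\ge M(x)-f(x)-\bar\rho h(s)-\ell(s)-\tfrac\tau ps^p.$$

Substituting these bounds gives $(\beta-\eta)\|x^+-z\|^2\le X+Y$, where

$$X=\beta d^2+2[f_x(z,\xi)-f_x(x,\xi)+f(x)+\varphi(z)-M(x)],$$

$$Y=2\ell_\xi(s)+2\ell(s)+\tfrac{2\mu}ps^p-(\beta-\bar\rho)s^2.$$

The variable $X$ is integrable by items 1 and 3, and $\mathbb E X\le\beta d^2+\frac{2\tau}pd^p+2(F(z)-M(x))$.

Let $\delta^2=\mathbb E[s^2\mathbf 1_{s\le N}]$. Hölder's and Jensen's inequalities give

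$$\mathbb E[Y\mathbf 1_{s\le N}]\le\omega(\delta)-(\beta-\bar\rho)\delta^2\le b.$$

Integrate over the event $\{s\le N\}$ and let $N\to\infty$. ∎

We state the main theorem in two forms. The first expresses the error through a single radius. The second is the bound of [4], and uses the three scales

$$\sigma_{0,t}=\alpha_t^{\frac1{2-p}},\qquad\sigma_{1,t}=L_1\alpha_t,\qquad\sigma_{2,t}=(L_2\alpha_t)^{\frac1{2-\nu}},\qquad\text{where }\alpha_t:=\frac1{\beta_t-\tilde\rho},$$

together with the constants

$$C:=\frac{2-p}p\,3^{\frac p{2-p}}\mu^{\frac2{2-p}},\qquad K:=\mathcal A^{\frac2{2-p}},\qquad\mathcal B_0:=\max\{12,\,K+C\}.$$

When $p=2$, we set $\sigma_{0,t}=C=K=0$.

**Theorem 5.3.** *Under Assumption 5.1, Algorithm 3 satisfies*

$$\mathbb E\sum_{t=0}^T\frac{\mathcal A}{\beta_t-\eta}\,G(x_t)^2\le2\bar\rho\Delta+\bar\rho^2\sum_{t=0}^T\mathcal E_t\tag{10}$$

*for either of the following choices:*

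*(i) $\mathcal E_t=2h(\epsilon_t)$, where $\epsilon_t>0$ is any number with $\omega(\epsilon_t)\le(\beta_t-\bar\rho)\epsilon_t^2$;*

*(ii) $\mathcal E_t=\mathcal B_0\sum_{i=0}^2(\sigma_{i,t}^2+\sigma_{i,t}^p)$.*

*Proof.* Take $z$ from Lemma 2.1, so that $F(z)-M(x)=-\bar\rho h(d)$. Put $R^2=\mathbb E\|x^+-z\|^2$ and $\theta=\mathcal A/(\beta-\eta)$, and let $q$ be as in Lemma 2.2. The definition of $\mathcal A$ gives

$$\eta s^2+\tfrac{2\tau}ps^p-2\bar\rho h(s)\le-\mathcal A\,s\,h'(s)\qquad(s\ge0).\tag{11}$$

Lemma 5.2 therefore yields $R^2\le q(d)+b/(\beta-\eta)$.

Suppose that $\epsilon>0$ and $e\ge0$ satisfy

$$q(\epsilon)\ge0,\qquad\frac b{\beta-\eta}\le q(\epsilon)+e^2.\tag{12}$$

By Jensen's inequality, $\mathbb E h(\|x^+-z\|)\le h(R)$. So (2) and Lemma 2.2 give

$$\mathbb E M(x^+)\le M(x)-\frac\theta{2\bar\rho}G(x)^2+\bar\rho\,[h(\epsilon)+h(e)].$$

By (3), this proves (10) with $\mathcal E=2h(\epsilon)+2h(e)$. It remains to choose $\epsilon$ and $e$. Since $\mathcal A\le\bar\rho-\eta\le\mu$, we have

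$$(\beta-\eta)q(\epsilon)\ge(\beta-\bar\rho)\epsilon^2-\mathcal A\epsilon^p\ge(\beta-\bar\rho)\epsilon^2-\mu\epsilon^p.\tag{13}$$

*(i)* Termwise, $\mu\epsilon^p\le\frac12\epsilon\,\omega'(\epsilon)\le\omega(\epsilon)$, and by hypothesis $\omega(\epsilon)\le(\beta-\bar\rho)\epsilon^2$. The tangent inequality (4) for $\omega$ at $\epsilon$ then gives

$$0\le b\le\omega(\epsilon)-\tfrac12\epsilon\,\omega'(\epsilon)\le(\beta-\bar\rho)\epsilon^2-\mu\epsilon^p.$$

By (13), condition (12) holds with $e=0$.

*(ii)* Take $\epsilon=\sqrt K\sigma_0$, so that $q(\epsilon)\ge0$ by (13). If $p=2$, then (13) shows that $q\ge0$ everywhere, and we let $\epsilon\downarrow0$ instead. Next,

$$\alpha b=\sup_{s\ge0}\Big\{\tfrac{2\mu}p\sigma_0^{2-p}s^p+4\sigma_1s+4\sigma_2^{2-\nu}s^\nu-s^2\Big\},$$

where the first term is absent if $p=2$. That term is at most $s^2/3+C\sigma_0^2$, since the difference from $s^2/3$ is largest at $s^{2-p}=3\mu\alpha$. The next two terms are at most $4\sigma_i\max\{\sigma_i,s\}\le s^2/3+12\sigma_i^2$, for $i=1,2$. As $1/(\beta-\eta)\le\alpha$, condition (12) holds with

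$$e^2:=C\sigma_0^2+12\sigma_1^2+12\sigma_2^2\ge\alpha b.\tag{14}$$

By (5),

$$2h(\epsilon)+2h(e)\le(K+C)\sigma_0^2+\tfrac2p(K^{p/2}+C^{p/2})\sigma_0^p+\sum_{i=1}^2\big(12\sigma_i^2+\tfrac2p12^{p/2}\sigma_i^p\big).$$

Every coefficient is at most $\mathcal B_0$. Indeed, $K^{p/2}+C^{p/2}\le2(\mathcal B_0/2)^{p/2}$ by concavity, and $\frac2py^{p/2}\le y$ for $y\ge4$ because $2^{p-1}\le p$. ∎

**Remark 5.4.** Part (ii) contains [4, Theorem 5.2]. The printed statement there omits the sum over $t$ on the right and the symbol $\partial$ on the left, which we have restored. It assumes $\bar\rho>2(2\tau+\eta)$ and has the same six error terms, multiplied by a constant $\mathcal B$. For $p<2$, the definition of that constant gives

$$\mathcal B\ge\max\Big\{24,\ (\bar\rho-\eta)\Big(\frac{2(\bar\rho-\tau)}p\Big)^{\frac p{2-p}}+C\Big\}\ge\mathcal B_0.$$

For $p=2$ it gives $\mathcal B\ge16>\mathcal B_0$.

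The computation in (ii) serves only to match this constant. Part (i) already yields the same six terms with a different constant, on taking

$$\epsilon=\max\{(6\mu/p)^{1/(2-p)}\sigma_0,\ 12\sigma_1,\ 12\sigma_2\},$$

with the first entry omitted when $p=2$.

For $\beta_t=\tilde\rho+(t+1)^{(2-\nu)/p}$, each of the six terms is $O(1/(t+1))$. Dividing (10) by the sum of the weights gives

$$\mathbb E G(x_{t^*})^2=O\big(T^{\frac{2-\nu}p-1}\ln T\big).\tag{15}$$

These are the rates of [4, Corollaries 5.1 and 5.2], where one takes $\nu=1$ if $L_2=0$. The bound tends to zero only when $p+\nu>2$.

### 5.2 A faster rate

Theorem 5.3 pays for the padding at every step. Keeping the padding inside the envelope is cheaper.

**Theorem 5.5.** *Let Assumption 5.1 hold with $p<2$. For every $\epsilon>0$, inequality (10) also holds with*

$$\mathcal E_t=\frac{h'(\epsilon)}\epsilon\cdot\frac{b_t+2\bar\rho h(\epsilon)}{\beta_t-\eta}.$$

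*In particular, let $\kappa=\frac{2\nu(p-1)}{p(2-\nu)}$ and $\beta_t\equiv\tilde\rho+(T+1)^{1/(1+\kappa)}$. Then*

$$\mathbb E G(x_{t^*})^2=O\big(T^{-\kappa/(1+\kappa)}\big).$$

*Proof.* Define

$$M_\epsilon(x):=\min_y\Big\{F(y)+\bar\rho\,h\big(\sqrt{\|x-y\|^2+\epsilon^2}\big)\Big\}.$$

By (5), $\inf F\le M_\epsilon-\bar\rho h(\epsilon)\le M$. Let $z$ attain this minimum, and put $d=\|x-z\|$ and $D=\sqrt{d^2+\epsilon^2}$. Then $F(z)-M(x)\le\bar\rho h(\epsilon)-\bar\rho h(D)$. Lemma 5.2 and (11) at $s=D$ give

$$(\beta-\eta)\big(\mathbb E\|x^+-z\|^2-d^2\big)\le-\mathcal A D\,h'(D)+b+2\bar\rho h(\epsilon).$$

Test $M_\epsilon(x^+)$ at $z$, apply (4) at $D$, and use $h'(D)/D\le h'(\epsilon)/\epsilon$. This yields

$$\mathbb E M_\epsilon(x^+)\le M_\epsilon(x)-\frac{\bar\rho\mathcal A}{2(\beta-\eta)}h'(D)^2+\frac{\bar\rho}2\mathcal E.\tag{16}$$

Now let $z'\in P(x)$ be given by Lemma 2.1, and put $\psi(s)=h(\sqrt{s^2+\epsilon^2})-h(s)$. Adding the inequalities that express the minimality of $z$ and of $z'$ gives $\psi(d)\le\psi(\|x-z'\|)$. Since $p<2$, the function $\psi$ is strictly decreasing, so $\|x-z'\|\le d\le D$. Hence $G(x)\le\bar\rho h'(D)$, and summing (16) proves the first claim.

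For constant $\alpha_t=\alpha\le1$, inequality (14) gives $b_t=O(\alpha^{\nu/(2-\nu)})$. Choosing $\epsilon^p=\alpha^{\nu/(2-\nu)}$, we obtain

$$\mathbb E G(x_{t^*})^2=O\Big(\frac1{\alpha(T+1)}+\alpha^\kappa\Big).$$

Take $\alpha=(T+1)^{-1/(1+\kappa)}$. ∎

The rate (15) has the same form, with $\kappa$ replaced by $\kappa_0=\frac p{2-\nu}-1$, and

$$\kappa-\kappa_0=\frac{(2-p)(p-\nu)}{p(2-\nu)}>0.$$

Theorem 5.5 is therefore faster for every $p<2$, and it does not require $p+\nu>2$. For Lipschitz models it gives $O(T^{-2(p-1)/(3p-2)})$. It uses the second-moment bound in Assumption 5.1, so it does not supersede the heavy-tailed results of Sections 3 and 4.

## 6 Conclusion

The convergence of stochastic model-based methods on paraconvex problems follows from the standard squared-distance estimate and a tangent inequality at a padded distance. Padding at each step recovers the theorem of [4]. Padding the envelope itself gives a faster rate, valid for every Hölder exponent of the models. We do not know whether that rate is optimal.
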